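# How many anchors repair a misoriented causal graph? Sample and time bounds for Gaussian models with random anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph learned from data may mistake confounders for colliders. Cheng et al. correct such mistakes by using an anchor, a cause or spouse of the treatment only, to search over covariate sets. We ask how many anchors make this correction affordable. We study linear Gaussian models with hidden variables and $l$ pretreatment covariates, at most $t\le l/2$ of which are misoriented. The treatment, covariates and outcome have a well-conditioned covariance matrix, and the partial covariances between the $m$ anchors and the covariates are independent Gaussians. Let $V=\binom lt$.

We show that $V^{2/m}$ samples suffice, up to polynomial factors, and that the exponent is optimal for error $o(\sqrt t/l)$ as $t\to\infty$. With $O(\log V)$ anchors, a linear program replaces the search. Our main result is that with at most $\log V/(5\log t)$ anchors, no polynomial-time estimator reaches error $o(\sqrt t/l)$. This holds under the polynomial hardness of Learning With Errors (LWE) when $t\ge l^{\Omega(1)}$, and under its subexponential hardness when $t$ is a large enough power of $\log l$. In the latter case, $t$ anchors suffice statistically, while the number needed for polynomial time is $t\log l$ up to a factor $O(\log\log l)$.

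## I. Introduction

Covariate adjustment estimates the effect of a treatment $W$ on an outcome $Y$ from observational data. A correct causal graph tells us which covariates to adjust for [2], [3]. A learned graph can have wrong edge marks, and one wrong mark can make a confounder look like a collider.

Cheng et al. [1], building on Entner et al. [4], address this with a Cause Or Spouse of the treatment Only (COSO) variable $Q$, which we call an *anchor*. Their DAVS algorithms use the learned graph to select $l$ candidate covariates, and accept a subset $Z$ when $Q\perp Y\mid Z\cup\{W\}$. The search may visit $2^l$ subsets, and it is repeated for each anchor.

There are three natural ways to improve on this. One could start from the learned orientations, most of which may be right. One could use all anchors jointly. One could also require success only for typical anchors, since accidental cancellations have probability zero.

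In this paper, we allow all three and bound how far they can go. We work with linear Gaussian models, $m$ random anchors and at most $t$ wrong marks on the covariate–outcome edges. Put $V=\binom lt$. The contributions are as follows.

- **Time.** Under LWE, polynomial-time estimation to error $o(\sqrt t/l)$ needs more than $\log V/(5\log t)$ anchors (Theorem 2). We assume polynomial hardness for $t\ge l^{\Omega(1)}$, and subexponential hardness for $t$ down to a large power of $\log l$. The bound applies to all algorithms, including those that use no independence tests.
- **Samples.** Unconditionally, as $t\to\infty$, that accuracy needs $V^{(2-o(1))/m}$ samples up to polynomial factors (Theorem 1). A joint version of the DAVS search attains this exponent (Theorem 3).
- **A nearly matching algorithm.** The anchors give linear measurements of a vector supported on the wrong marks. Hence $O(\log V)$ random anchors allow estimation by linear programming (Theorem 3).

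On our hard instances, trusting the learned graph gives a bias of order $\sqrt t/l$. The lower bounds therefore say that this bias cannot be reduced by more than a constant factor. Table I shows the case in which the bounds are closest.

**Table I.** Number of random anchors for error $1/l$, when $t$ is a large fixed power of $\log l$.

| Resources | Necessary | Sufficient |
|---|---|---|
| Exact faithful distribution, unlimited time | – | $1$ (the test of [1], [4]) |
| Polynomially many samples, unlimited time | $\Omega(t)$ | $t$ |
| Polynomial time | $\Omega(t\log l/\log\log l)$, under subexponential LWE | $O(t\log l)$ |

## II. Preliminaries and background

### A. Basic definitions and assumptions

We use the standard notions of maximal ancestral graph (MAG), m-separation and faithfulness [5]. Logarithms have base 2. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Algorithms handle real numbers to polynomially many bits. The resulting sampling errors can be made $o(1)$ in total variation, and we omit them.

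**Definition 1 (LWE [6]).** Let $q$ be a prime. Draw $R\in\mathbb Z_q^{k\times l}$ and $\sigma\in\mathbb Z_q^k$ uniformly. Let $e\in\mathbb Z^l$ have independent $\mathcal N(0,k)$ entries, rounded to the nearest integer. The task is to distinguish $(R,\ \sigma^\top R+e^\top \bmod q)$ from a uniformly random pair. LWE is *$T$-hard* if, for all large $k$, all primes $k^2\le q\le T(k)$ and all $l\le T(k)$, no randomised circuit of size $T(k)$ has distinguishing advantage at least $1/T(k)$.

The *polynomial LWE assumption* is $T$-hardness for every polynomial $T$. The *subexponential LWE assumption with exponent* $\delta\in(0,1)$ is $T$-hardness for $T(k)=2^{k^\delta}$. Both are standard in cryptography. We do not use the Exponential Time Hypothesis, which has been refuted by slightly subexponential algorithms (see [7]).

### B. Confounding adjustment

Let $X=(X_1,\dots,X_l)$ and $Q=(Q_1,\dots,Q_m)$, and let $(Q,W,X,Y)$ be a centred Gaussian vector of dimension $p=l+m+2$. Define

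$$\Gamma=\operatorname{Cov}(X\mid W),\quad g=\operatorname{Cov}(X,Y\mid W),\quad B=\operatorname{Cov}(Q,X\mid W),\quad b=\operatorname{Cov}(Q,Y\mid W).$$

Let $w\in\mathbb R^l$ and $a\in\mathbb R$ be the slopes of the regressions of $X$ and $Y$ on $W$. For a set $Z$ of covariates, let $\gamma(Z)\in\mathbb R^l$ equal $\Gamma_{ZZ}^{-1}g_Z$ on $Z$ and zero elsewhere. Adjusting for $Z$ gives the value $a-w^\top\gamma(Z)$. The anchor tests for $Z$ examine the entries of

$$\operatorname{Cov}(Q,Y\mid W,Z)=b-B\gamma(Z).\tag{1}$$

## III. Causal effect estimation with random anchors

We first define the setting, then prove the lower bounds, and finally give the algorithms.

### A. Problem setting

For a set $Z$ of covariates, let $\mathcal M(Z)$ have the following edges:

- $Q_j\to W$ for every $j$, and $W\to Y$;
- $X_i\to Y$ if $X_i\in Z$, and $X_i\leftrightarrow Y$ otherwise;
- $X_i\leftrightarrow W$ for every $i$, and a bi-directed edge between any two nodes of $X\cup Q$.

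This graph is ancestral, and its only non-adjacent pairs are $(Q_j,Y)$. The paths of length two show that a set separating $Q_j$ from $Y$ must contain $W$ and meet $X$ exactly in $Z$. Conversely, every such set separates them. Indeed, a path enters $Y$ through either a conditioned parent or an unconditioned childless collider.

Thus $\mathcal M(Z)$ is a MAG, and every $Q_j$ is a COSO variable. The same argument shows that $Z$ is the only adjustment set contained in $X$. The graphs $\mathcal M(Z)$ and $\mathcal M(Z')$ differ in exactly $|Z\triangle Z'|$ edge marks.

**Definition 2 (Instance).** Let $m\ge1$ and $1\le t\le l/2$. An instance consists of:

- a true set $Z^*$ and a learned set $\hat Z$, with $|Z^*\triangle\hat Z|\le t$;
- a covariance matrix $\Lambda$ for $(W,X,Y)$ and a symmetric $m\times m$ matrix $\Psi$, both with eigenvalues in $[1/2,2]$;
- the slope $\theta\in[-2,2]^m$ of the regression of $Q$ on $W$.

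Put $\gamma^*=\gamma(Z^*)$. After the instance is fixed, draw $A\in\mathbb R^{m\times l}$ with independent $\mathcal N(0,1)$ entries, and set

$$B=A/\sqrt l,\qquad b=B\gamma^*,\qquad \operatorname{Cov}(Q\mid W)=\Psi+20BB^\top.\tag{2}$$

The matrix $\operatorname{Cov}((X,Y)\mid W)$ is a Schur complement of $\Lambda$, so its eigenvalues also lie in $[1/2,2]$. Hence $\|\gamma(Z)\|\le2$ for every $Z$, because $\gamma(Z)^\top\Gamma\gamma(Z)\le\operatorname{Var}(Y\mid W)\le2$. Also $\|w\|\le4$.

**Lemma 1.**

1. For every $A$, the matrix $\Xi=\operatorname{Cov}((Q,X,Y)\mid W)$ satisfies $\Xi\succeq I/4$.
2. For every $A$, the distribution is generated by a linear model with hidden variables and graph $\mathcal M(Z^*)$. Its average causal effect is $\beta=a-w^\top\gamma^*$.
3. For each $Z^*$ and almost every $(\Lambda,\Psi,\theta)$, the distribution is faithful to $\mathcal M(Z^*)$ with probability one over $A$.

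*Proof.* (1) Completing the square in $B^\top r$ shows that the quadratic form of $\Xi$ at $(r,u,y)$ is at least

$$\tfrac12\|r\|^2-\tfrac1{20}\|u+y\gamma^*\|^2+\tfrac12\|(u,y)\|^2.$$

Now use $\|u+y\gamma^*\|^2\le5\|(u,y)\|^2$.

(2) Write $Y=\beta W+\gamma^{*\top}X+e_Y$. The error $e_Y$ is uncorrelated with $W$ and $Z^*$ by the definition of $\gamma^*$, and with $Q$ by (2). Let the error of $W$ be its residual on $Q$. Let each anchor and each covariate be its own error. These structural equations give the effect $\beta$.

Let $\Omega$ be the error covariance matrix, in the order $Q,W,Y,Z^*,X\setminus Z^*$. For small $\lambda>0$, the Cholesky factor of $\Omega-\lambda I$ expresses the errors through independent hidden variables, plus private noise of variance $\lambda$. The zero correlations above imply that two nodes share a hidden parent only if they are joined by a bi-directed edge.

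(3) Each partial covariance is a rational function of $(\Lambda,\Psi,\theta,A)$. Some Gaussian distribution is faithful to $\mathcal M(Z^*)$ [5, Sec. 7]. By (1), it has the form (2) for some parameter values, possibly outside our bounds. Hence a partial covariance vanishes identically only if m-separation requires it. Every other one vanishes on a null set, and Fubini's theorem applies. ∎

An *estimator* receives $t$, the learned graph $\mathcal M(\hat Z)$ and $n$ independent samples, and returns $\hat\beta$. It therefore knows the true skeleton, the anchors, and every mark except those at $X_i$ on the edges to $Y$.

**Definition 3 (Reliability).** The reliability of an estimator at accuracy $\varepsilon$ is the infimum over instances of $\Pr(|\hat\beta-\beta|\le\varepsilon)$. The probability is over $A$, the samples and the estimator's own randomness.

### B. The theorems

In this subsection $l\to\infty$, and $t,m,n,\varepsilon$ depend on $l$. Both lower bounds use the following instances.

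**Example 1.** Let $x\in\{0,1\}^l$ have exactly $t$ ones, let $s\in\{-1,1\}^l$, and put $c=1/(5\sqrt l)$. The instance $I(s,x)$ has $Z^*=\operatorname{supp}x$, $\hat Z=\emptyset$, $\Psi=I$, $\theta=\mathbf 1$ and

$$\operatorname{Var}W=\operatorname{Var}(Y\mid W)=1,\quad \Gamma=I,\quad g=c\mathbf 1,\quad w=cs,\quad a=0.$$

The covariance matrix of $(W,X-wW,Y)$ is within $1/5$ of the identity in operator norm. So is the linear map from this vector to $(W,X,Y)$. Hence the eigenvalues of $\Lambda$ lie in $[(4/5)^3,(6/5)^3]\subset(1/2,2)$. We have

$$\gamma^*=cx,\qquad b=\frac{Ax}{5l},\qquad \beta=-\frac{\langle s,x\rangle}{25l}.\tag{3}$$

The distribution depends on $x$ only through $b$. The learned graph mistakes $t$ confounders for colliders. For uniform $s$, trusting it gives root mean square bias $\sqrt t/(25l)$.

The next lemma shows that the effect cannot be estimated if the vectors $Ax$ fall into few clusters.

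**Lemma 2.** Fix $\eta\in(0,1)$, and let $t\to\infty$ and $\varepsilon=o(\sqrt t/l)$. Fix a matrix $A$. Suppose that the $V$ possible vectors $x$ can be partitioned into at most $V^{1-\eta}$ cells, with

$$\|A(x-x')\|\le n^{-1/2}\quad\text{whenever $x$ and $x'$ share a cell.}$$

Then, for independent uniform $s$ and $x$, every estimator has $\Pr(|\hat\beta-\beta|\le\varepsilon)=o(1)$ on $I(s,x)$. The bound is uniform over such $A$ and over estimators.

*Proof.* We first compare $I(s,x)$ and $I(s,x')$ for $x,x'$ in one cell. They have the same law of $W$ and the same slopes on $W$. By (3), the difference $\Delta=\Xi'-\Xi$ satisfies $\|\Delta\|_F^2\le2/(25l^2n)$. By Lemma 1, the symmetrised Kullback–Leibler divergence for one sample is

$$\tfrac12\operatorname{tr}(\Xi^{-1}\Delta\,\Xi'^{-1}\Delta)\le8\|\Delta\|_F^2.$$

By Pinsker's inequality, the laws of $n$ samples are within $1/l$ in total variation.

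Now generate the samples from a fixed representative of the cell of $x$, while keeping the target $-\langle s,x\rangle/(25l)$. This changes the success probability by at most $1/l$. Call the new success probability $\pi$.

Draw $x'$ uniformly from the cell of $x$. Given the cell, $s$ and $\hat\beta$, the vectors $x$ and $x'$ are independent and identically distributed. By Jensen's inequality, $\hat\beta$ is within $\varepsilon$ of both targets with probability at least $\pi^2$. Therefore

$$\pi^2\le\Pr\big(|\langle s,x-x'\rangle|\le50l\varepsilon\big).\tag{4}$$

Let $j=|\operatorname{supp}x\setminus\operatorname{supp}x'|$, and let $\kappa\in(0,1)$. For each $x$, the number of $x'$ with $j\le\kappa t$ is at most

$$\Big(\sum_{i\le\kappa t}\binom li\Big)^2\le\Big(\frac{el}{\kappa t}\Big)^{2\kappa t}\le V^{2\kappa(1+\log(e/\kappa))}.$$

The last step uses $\log V\ge t\log(l/t)\ge t$. Choose $\kappa$, depending only on $\eta$, so that this count is at most $V^{\eta/2}$. Each cell then contributes at most $V^{\eta/2}/V$ to $\Pr(j\le\kappa t)$. Hence $\Pr(j\le\kappa t)\le V^{-\eta/2}$.

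The vector $s$ is independent of $(x,x')$. Given that pair, $\langle s,x-x'\rangle$ is a sum of $2j$ independent signs. It is even, and for $j\ge1$ each value has probability at most $j^{-1/2}$. Thus (4) gives

$$\pi^2\le V^{-\eta/2}+\frac{50l\varepsilon+1}{\sqrt{\kappa t}}=o(1).\qquad∎$$

**Theorem 1 (Samples).** Fix $\eta\in(0,1)$, and let $t\to\infty$ and $\varepsilon=o(\sqrt t/l)$. If

$$1\le n\le\frac{V^{2(1-\eta)/m}}{9l^5},$$

then every estimator has reliability $o(1)$ at accuracy $\varepsilon$.

*Proof.* Since $V\le2^l$, the hypothesis forces $m\le l$. With probability $1-o(1)$, all entries of $A$ have absolute value at most $l$, so every $Ax$ lies in $[-l^2,l^2]^m$. Partition this box into cubes of side $(mn)^{-1/2}$. At most $(9l^5n)^{m/2}\le V^{1-\eta}$ cubes are needed. By Lemma 2, the success probability averaged over $s$ and $x$ is $o(1)$. The reliability is at most this average. ∎

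Once $n$ is large, a Gaussian matrix has no such partition. We will construct matrices that do have one and that, under LWE, cannot be efficiently distinguished from Gaussian matrices. This adapts the lossy-matrix method of [8], [9]. The passage from residues to Gaussian entries follows an idea used in [10].

**Lemma 3.** For integers $k\ge1$ and $q\ge2$, there is a randomised map from $F\in\mathbb Z_q^{m\times l}$ to a real matrix $A$ and an integer matrix $G$, computable in time polynomial in $m,l,k,\log q$, such that

$$G\equiv F\pmod q,\qquad -qk^2\le G_{ji}<qk^2,\qquad 0\le kqA_{ji}-G_{ji}<1.\tag{5}$$

If $F$ is uniform, then $A$ is within $O(ml\,e^{-k^2/2})$ in total variation of a matrix of independent $\mathcal N(0,1)$ entries.

*Proof.* Treat the entries independently, and let $\phi$ be the standard normal density. For an entry $f\in\{0,\dots,q-1\}$, draw $u$ uniformly from $[0,1)$ and put $y=(f+u)/q$. Draw $J\in\{-k^2,\dots,k^2-1\}$ with probability proportional to $\phi((J+y)/k)$. Set $A_{ji}=(J+y)/k$ and $G_{ji}=qJ+f$. Then (5) holds.

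If $f$ is uniform, then $y$ is uniform on $[0,1)$. At $\xi=(J+y)/k\in[-k,k)$, the density of $A_{ji}$ is $\phi(\xi)/\nu(y)$, where

$$\nu(y)=\frac1k\sum_{J=-k^2}^{k^2-1}\phi\Big(\frac{J+y}k\Big).$$

By Poisson summation, the same sum over all integers $J$ equals

$$\sum_{h\in\mathbb Z}e^{-2\pi^2k^2h^2}\cos(2\pi hy)=1+O(e^{-k^2/2}).$$

The omitted terms contribute $O(e^{-k^2/2})$, as does the normal mass outside $[-k,k)$. This proves the bound for one entry. Sum over the $ml$ entries. ∎

**Theorem 2 (Time).** Suppose that one of the following holds:

1. the polynomial LWE assumption, and $t\ge l^\alpha$ for a fixed $\alpha>0$;
2. the subexponential LWE assumption with exponent $\delta$, and $t\ge(\log l)^{3/\delta}$.

If $\varepsilon=o(\sqrt t/l)$ and

$$m\le\frac{\log V}{5\log t},$$

then every estimator whose sample size and running time are polynomial in $l$ has reliability $o(1)$ at accuracy $\varepsilon$. Moreover, its success probability on $I(s,x)$, averaged over uniform $s$ and $x$, is $o(1)$.

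*Proof.* Let $\rho$ be the averaged success probability. In both cases $t\ge(\log l)^3$ and $m\le l$ for large $l$. Put $k=\lceil\sqrt t\,\rceil$, and choose a prime $q\in[l^2n,2l^2n]$.

Consider the following test of a matrix $F\in\mathbb Z_q^{m\times l}$. Apply Lemma 3 to obtain $A$. Draw $s$ and $x$ uniformly, generate $n$ samples from $I(s,x)$ with this $A$, and run the estimator. Accept if its answer is within $\varepsilon$ of $-\langle s,x\rangle/(25l)$. The test has size polynomial in $l$.

*Uniform input.* If $F$ is uniform, the test accepts with probability $\rho+o(1)$ by Lemma 3.

*LWE input.* Now let $F=SR+E\bmod q$. Here $S\in\mathbb Z_q^{m\times k}$ and $R\in\mathbb Z_q^{k\times l}$ are uniform, and $E$ has independent rounded $\mathcal N(0,k)$ entries. All entries of $E$ have absolute value at most $k$, except with probability at most $2ml\,e^{-k/2}=o(1)$. Fix such $S,R,E$ and any resulting $A,G$.

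Put $x$ and $x'$ in the same cell when $Gx=Gx'$. By (5), each coordinate of $kqA(x-x')$ then has absolute value at most $t$. Hence

$$\|A(x-x')\|\le\frac{t\sqrt m}{kq}\le n^{-1/2}.$$

To count the cells, note that $Gx\equiv S(Rx)+Ex\pmod q$.

- The vector $Rx\bmod q$ takes at most $q^k$ values.
- The integer vector $Ex$ takes at most $(2tk+1)^m$ values.
- Each coordinate of $Gx$ lies in $[-tqk^2,tqk^2)$. Given its residue modulo $q$, it takes at most $2tk^2$ values.

For large $l$, the number of cells is therefore at most

$$q^k\big((2tk+1)\,2tk^2\big)^m\le q^k\,t^{4m}\le q^k\,V^{4/5}.$$

Moreover $k\log q=O(\sqrt t\log l)=o(t)$, and $t\le\log V$. So there are at most $V^{9/10}$ cells. By Lemma 2, the test accepts with probability $o(1)$.

*Reduction to Definition 1.* The test thus has advantage $\rho-o(1)$. Given an LWE challenge $(R,f)$, choose a row index $j$ uniformly and use $f$ as row $j$ of $F$. Generate the earlier rows from $R$ with fresh secrets and errors, and the later rows uniformly. The differences in acceptance probability telescope, so this solves the challenge with advantage $(\rho-o(1))/m$.

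Suppose that $\rho$ exceeds a positive constant for infinitely many $l$. For these $l$, the modulus, the circuit size and the inverse advantage are all $l^{O(1)}$. In case 1 this is $k^{O(1)}$. In case 2 it is eventually below $2^{k^\delta}$, because $k^\delta\ge(\log l)^{3/2}$. Either way the assumption is contradicted, so $\rho=o(1)$. ∎

The sample size enters the count of cells only through the factor $q^k$. This is why no polynomial number of samples helps.

Example 1 has some independences that $\mathcal M(Z^*)$ does not imply. They are not needed for the lower bounds.

**Corollary 1.** The bounds on reliability in Theorems 1 and 2 remain true if the infimum is restricted to instances that are faithful with probability one.

*Proof.* Apply either proof at accuracy $2\varepsilon$. It gives an instance $I(s,x)$ with success probability $o(1)$, and its $(\Lambda,\Psi,\theta)$ lies in the interior of the permitted set. The effect is continuous in these parameters. The law of the $n$ samples, averaged over $A$, is continuous in total variation by dominated convergence. By Lemma 1(3), some almost surely faithful instance has its effect within $\varepsilon$, and its sample law within $1/l$, of those of $I(s,x)$. On that instance, the success probability at accuracy $\varepsilon$ is $o(1)$. ∎

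### C. The algorithms

We now show that the lower bounds are nearly attained. Both algorithms compute a vector $\tilde\gamma$ and return $\hat a-\hat w^\top\tilde\gamma$. Hats on population quantities denote plug-in estimates from the sample covariance matrix.

**Algorithm 1 (Joint anchor search).** Among all $Z$ with $|Z\triangle\hat Z|\le t$, choose one that minimises $\|\hat b-\hat B\hat\gamma(Z)\|$. Set $\tilde\gamma=\hat\gamma(Z)$.

To avoid the search, define an affine map $d:\mathbb R^l\to\mathbb R^l$ by

$$d_i(\gamma)=\begin{cases}(\Gamma\gamma-g)_i,&X_i\in\hat Z,\\ \gamma_i,&X_i\notin\hat Z.\end{cases}$$

The vector $\Gamma\gamma^*-g$ vanishes on $Z^*$, and $\gamma^*$ vanishes off $Z^*$. Hence *$d(\gamma^*)$ is supported on the wrong marks $Z^*\triangle\hat Z$*, however large $Z^*$ is and however the covariates are correlated. The anchors supply the linear equations $B\gamma^*=b$.

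**Algorithm 2 (Repair by linear programming).** Given a tolerance $\zeta$, let $\tilde\gamma$ minimise $\|\hat d(\gamma)\|_1$ subject to $\|\gamma\|_\infty\le2$ and $\|\hat B\gamma-\hat b\|_\infty\le3\zeta$.

The analysis uses the Gaussian width $\omega(D)=\mathbb E\sup_{h\in D}\langle\xi,h\rangle$, where $\xi\sim\mathcal N(0,I_l)$, and three standard facts [11], [12].

- **(W1)** For a fixed set $D$ of unit vectors and $u>0$, we have $\inf_{h\in D}\|Ah\|\ge\sqrt{m-1}-\omega(D)-u$ with probability at least $1-e^{-u^2/2}$.
- **(W2)** For a linear map $L$, we have $\omega(LD)\le\|L\|\,\omega(D)$.
- **(W3)** The set $K=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt t\}$ has $\omega(K)=O(\sqrt{t\log(2l/t)})$.

**Theorem 3.** There are absolute constants $C_0$ and $C$ such that the following hold for $0<\varepsilon\le1$.

1. If $n\ge p^CV^{2/m}/\varepsilon^2$, then Algorithm 1 has reliability at least $0.9$ at accuracy $\varepsilon$.
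2. If $m\ge C\log V$ and $n\ge p^C/\varepsilon^2$, then the same holds for Algorithm 2 with $\zeta=\varepsilon/(C_0l)$.

*Proof.* By Markov's inequality, $\|B\|_F\le10\sqrt m$ with probability at least $0.99$. All covariances are then $O(p)$. The quantities $\Gamma,g,B,b,w,a$ are polynomials of bounded degree in the covariances and in $1/\operatorname{Var}W$. Let $\zeta\le1/4$. By Chebyshev's inequality, $p^{O(1)}/\zeta^2$ samples estimate each of them within $\zeta$ in Frobenius norm, jointly with probability at least $0.99$.

Assume these events. Whenever $\|\tilde\gamma-\gamma^*\|\le1$, we have

$$|\hat\beta-\beta|=O(\zeta+\|\tilde\gamma-\gamma^*\|).\tag{6}$$

(1) There are at most $(t+1)V$ candidate sets, and the vectors $\gamma^*-\gamma(Z)$ do not depend on $A$. For fixed $v\ne0$ and $0<u\le1$, the chi-square lower tail gives

$$\Pr\big(\|Av\|\le u\sqrt m\,\|v\|\big)\le(u\sqrt e)^m.$$

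Take $u=\frac12(100(t+1)V)^{-1/m}$. With probability at least $0.99$, every candidate satisfies

$$\|b-B\gamma(Z)\|=\|B(\gamma^*-\gamma(Z))\|\ge u\sqrt{m/l}\,\|\gamma^*-\gamma(Z)\|.\tag{7}$$

Since $\Gamma\succeq I/2$, we have $\|\hat\gamma(Z)-\gamma(Z)\|=O(\zeta)$ uniformly in $Z$. So the objective of Algorithm 1 differs from the left side of (7) by $O(\sqrt m\,\zeta)$. That left side is zero at $Z^*$. Hence the selected set gives $\|\tilde\gamma-\gamma^*\|=O(\sqrt l\,\zeta/u)$.

Choose $\zeta$ to be a small constant times $\varepsilon u/\sqrt l$. Since $1/u\le200(t+1)V^{1/m}$, the claim follows from (6).

(2) The vector $\gamma^*$ is feasible. Every feasible $\gamma$ has $\|\gamma\|\le2\sqrt l$, and so $\|\hat d(\gamma)-d(\gamma)\|_1\le3l\zeta$. Optimality gives

$$\|d(\tilde\gamma)\|_1\le\|d(\gamma^*)\|_1+6l\zeta.$$

Let $L$ be the linear part of $d$. It is block triangular, with diagonal blocks $\Gamma_{\hat Z\hat Z}$ and $I$ and an off-diagonal block of norm at most 2. Thus $\|L\|\le3$ and $\|L^{-1}\|\le7$.

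Put $h=\tilde\gamma-\gamma^*$. Since $d(\gamma^*)$ has at most $t$ nonzero entries, the triangle inequality gives

$$\|Lh\|_1\le2\sqrt t\,\|Lh\|+6l\zeta.$$

If $\|Lh\|\le6l\zeta$, then $\|h\|\le42l\zeta$. Otherwise $h/\|h\|$ belongs to

$$D=\{v:\|v\|=1,\ \|Lv\|_1\le3\sqrt t\,\|Lv\|\}\subseteq9L^{-1}K.$$

The set $D$ does not depend on $A$. By (W2) and (W3), $\omega(D)=O(\sqrt{\log V})$. For large $C$, (W1) gives $\inf_{v\in D}\|Av\|\ge\sqrt m/2$ with probability at least $0.99$. Feasibility gives $\|Bh\|\le3(\sqrt m+\sqrt l)\zeta$, so again $\|h\|=O(l\zeta)$. Now apply (6). ∎

**Complexity analysis.** Algorithm 1 performs at most $(t+1)V$ regressions. Algorithm 2 solves one linear program and runs in polynomial time.

This saving requires the numerical values of the test statistics. In the graphs $\mathcal M(Z)$, each independence statement holds for at most one $Z$. A deterministic procedure that sees only yes-or-no answers therefore needs $V-1$ tests in the worst case to find $Z^*$, however many anchors it has. This is the argument of [17], applied to our graphs.

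**Corollary 2.** Take $\varepsilon=1/l$ and require reliability $0.9$.

1. Assume subexponential LWE with exponent $\delta$, and let $t=\lceil(\log l)^r\rceil$ for a fixed $r\ge3/\delta$. With polynomially many samples, $\Omega(t)$ anchors are necessary and $t$ suffice. In polynomial time, $\Omega(t\log l/\log\log l)$ are necessary and $O(t\log l)$ suffice.
2. Assume polynomial LWE. Fix an integer $r\ge1$, and let $t=\lceil l^\alpha\rceil$ with $0<\alpha<1/(5r+1)$. Then $t$ anchors suffice with polynomially many samples, but $rt$ anchors do not suffice in polynomial time.
3. Assume polynomial LWE, and let $t=\lfloor l/2\rfloor$ and $m=\lfloor l/(6\log l)\rfloor$. Then polynomially many samples suffice, but polynomial time does not.

*Proof.* In the three cases, $\log V$ is asymptotic to $t\log l$, $(1-\alpha)t\log l$ and $l$, respectively. Substitute into Theorems 1–3. ∎

## IV. Related work

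The anchor test goes back to Entner et al. [4]. Cheng et al. [1] combine it with a learned graph in order to tolerate orientation errors, which is the question studied here. Shah et al. [13] recast the test as an invariance condition. They and Gultchin et al. [14] propose continuous optimisation in place of subset search. Local methods [15], [16] restrict the variables that are searched. In $\mathcal M(Z)$, every covariate is adjacent to both $W$ and $Y$, so locality removes none of them. Choo et al. [23] study imperfect graphical advice when interventions are available.

Franquesa Monés et al. [17] prove exponential lower bounds for algorithms restricted to independence tests. Chickering et al. [18] prove worst-case hardness of structure learning. The closest computational result that we know is due to Gu et al. [19], who show that finding an invariant set is NP-hard even when it is unique. Their covariance matrices are built to encode a formula. Theorem 2 holds with independent Gaussian anchor covariances and uniformly placed errors, and it comes within a factor $O(\log t)$ of the number of anchors used by an efficient algorithm. In exchange, it needs a cryptographic assumption.

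Zhou et al. [20] obtain a conditional statistical–computational gap for invariant learning from a sparse recovery primitive that is assumed to be hard. The statistical difficulty caused by near-violations of faithfulness is studied in [21], [22]. Theorems 1 and 3 quantify how additional anchors reduce that difficulty.

The main device in Theorem 2, replacing a uniform matrix by a noisy low-rank one, is due to Goldwasser et al. [8]. Micciancio and Peikert [9] use it to show that modular linear maps are hard to invert on small inputs. Our proof also accounts for what is revealed when the sums are not reduced modulo $q$, and it shows that a single real number, the effect, stays hidden. Gupte et al. [24] derive hardness of sparse regression from lattice problems. Their result for isotropic Gaussian designs concerns the unidentifiable regime. Gamarnik and Zadik [25] give geometric evidence for a gap in regression with binary coefficients.

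Once the map $d$ is introduced, Algorithm 2 is basis pursuit [26] with its usual analysis. Sparsity has also been used with invalid instruments [27] and with sparse causal effects [28]. Here the sparse object is the set of orientation errors.

## V. Conclusion

One anchor identifies the adjustment set in our setting, given an exact faithful distribution. With $m$ random anchors and $t$ wrong marks, accurate estimation takes about $\binom lt^{2/m}$ samples. Under the stated LWE assumptions, there is a further range of $m$ in which polynomially many samples determine the effect but no polynomial-time method can compute it.

Three questions remain open. The bounds on the number of anchors for polynomial time differ by a factor $O(\log t)$. The lower bounds concern error $o(\sqrt t/l)$ and do not address constant error. Finally, the algorithms assume linear Gaussian models with pretreatment covariates, so they do not cover wrong marks that conceal a mediator.
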